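# Finite-size corrections for the random bipartite traveling salesman problem in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ red and $N$ blue independent points, drawn from one smooth positive density on a rectangle or a smooth compact connected surface of unit area, with squared distances as weights. We prove that the average cost of the optimal alternating tour is $\frac1\pi\log N+\text{const}+O(N^{-c})$, and we obtain the corresponding expansions for the 2-factor and the assignment. Each constant is an explicit Green function term plus a number that depends only on the problem. The difference between the optimal tour and twice the optimal assignment converges in mean to a strictly positive constant, independent of the surface and of the density. The universal numbers are not evaluated in closed form.

## 1 Introduction and main results

In this paper we study three Euclidean optimization problems on the complete bipartite graph $\mathcal K_{N,N}$. Let $\Omega$ be a flat rectangle, or a compact connected smooth Riemannian surface with smooth or empty boundary. We assume that $\Omega$ has unit area and denote its geodesic distance by $d$. Red points $X=\{x_i\}_{i\le N}$ and blue points $Y=\{y_i\}_{i\le N}$ are drawn independently from a smooth, strictly positive density $\varrho$.

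Let $P$ be the set $\mathcal M_1$ of assignments, the set $\mathcal M_2$ of 2-factors, or the set $\mathcal H$ of Hamiltonian cycles. The vertex degree is $k=1,2,2$ respectively, and the optimal cost is
$$E_P=E_P(X,Y)=\min_{H\in P}\sum_{(x,y)\in H}d(x,y)^2 .$$

The assignment cost grows logarithmically [AKT84]. Caracciolo, Lucibello, Parisi and Sicuro [Car+14] linearized the transport problem and predicted $\mathbb E E_{\mathcal M_1}=\frac1{2\pi}\log N+\text{const}+o(1)$. The leading term was proved in [AST19] and extended to nonuniform densities in [AGT22]; for other exponents of the distance see [Arm+26]. The best error terms we know of still diverge. They are $O(\sqrt{\log N\log\log N})$ for two samples [AG19], and $O(\log\log N)$ for one sample matched to the uniform measure [AG19, GHO23]. The dependence of the correction on the surface was predicted in [Ben+21].

For the traveling salesman problem (TSP) and the 2-factor, a scaling argument gives the leading term $\frac1\pi\log N$ [Cap+18], [Mal19, Chap. 8]. Rigorous results in other regimes can be found in [GT24, DMT26]. Malatesta fitted the three costs in the square to $a_1\log N+a_2+a_3/\log N$. He found $a_2\approx1.603$ for the tour, $1.577$ for the 2-factor and $1.502$ for twice the assignment. He asked for a continuum approach able to give these corrections [Mal19, Chap. 9], and we provide one here.

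Let $G$ be the Green function defined by
$$-\operatorname{div}(\varrho\nabla G(\cdot,y))=\delta_y-\varrho,\qquad \int G(\cdot,y)\,\varrho\,dA=0,$$
with Neumann conditions. Set
$$m(x)=\lim_{y\to x}\Big[G(x,y)+\frac{\log d(x,y)}{2\pi\varrho(x)}\Big],\qquad 
\mathcal R=\int_\Omega\Big(\varrho\, m+\frac{\log\varrho}{4\pi}\Big)dA .$$
List the $2N$ points as $z_a$, with charge $q_a=1$ if red and $q_a=-1$ if blue. Their Coulomb energy
$$U_N=\frac1N\sum_{a\ne b}q_aq_b\,G(z_a,z_b)$$
has mean zero.

**Theorem 1.1.** *There are constants $\gamma_{\mathcal M_1},\gamma_{\mathcal M_2},\gamma_{\mathcal H}$ and $c>0$ such that, for all $\Omega$ and $\varrho$ as above and all $N\ge2$,*
$$\mathbb E\,\Big|\frac{E_P}{k}-\frac{\log N}{2\pi}-2\mathcal R-\gamma_P-U_N\Big|\le C(\Omega,\varrho)\,N^{-c}.$$

**Theorem 1.2.** *We have $\gamma_{\mathcal M_1}<\gamma_{\mathcal M_2}<\gamma_{\mathcal H}$.*

In particular,
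$$\mathbb E E_{\mathcal H}=\frac{\log N}{\pi}+4\mathcal R+2\gamma_{\mathcal H}+O(N^{-c}),\qquad 
E_{\mathcal H}-2E_{\mathcal M_1}\xrightarrow{\ L^1\ }2(\gamma_{\mathcal H}-\gamma_{\mathcal M_1})>0 .$$
Thus the three coefficients $a_2$ exist and are strictly ordered as in the fit, while there is no term in $1/\log N$. The case $P=\mathcal M_1$ gives the expansion predicted in [Car+14] and, for our surfaces, the shape dependence predicted in [Ben+21].

The paper is organized as follows. Section 2 collects stability estimates. In Section 3 we remove the large-scale density fluctuations with a flow, in the spirit of [Car+14, AST19]. We identify the law of what remains, instead of bounding its cost. In Section 4 we show that this remaining cost is additive over large squares, by a step inspired by the screening of Coulomb gases [SS15]. Sections 5 and 6 prove the two theorems.

## 2 Stability of the optimal cost

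From now on $\Omega$ is dilated by $L=\sqrt N$, so that costs are multiplied by $N$ and $\mu=\varrho\,dA$ has mass $N$. Densities, divergences and the Neumann Laplacian $\Delta$ are taken with respect to $\mu$. We embed $\Omega$ isometrically in a Euclidean space before dilating, which gives a meaning to $y-x$. A configuration is identified with its counting measure, and
$$\|f\|_{-1}^2=\iint G\,df\,df=\sup\Big\{\langle f,g\rangle^2:\ \int g\,d\mu=0,\ \int|\nabla g|^2d\mu\le1\Big\}.$$

We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C_\varepsilon N^\varepsilon b$ for every $\varepsilon>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. All costs are $O(N^2)$, so such failures can be ignored in averages.

We use three standard facts; see [GT01] for the elliptic estimates.

**(F1)** We have $|G(x,y)|\le C\log(CL/d)$ and $|\nabla G(x,y)|\le C/d$, where $d=d(x,y)$. If $t\le L$, the point $x$ is at distance at least $t$ from the boundary, and $d\le t/2$, then
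$$G(x,y)=-\frac{\log(d/L)}{2\pi\varrho(x)}+m(x)+O(\sqrt{d/t}).$$

**(F2)** If $\Delta\phi=f$, and both $\|f\|_\infty$ and the Lipschitz constant of $f$ are at most $\eta$, then $\nabla\phi$ has Lipschitz constant $\lesssim\eta$. This is Schauder's estimate with a small Hölder exponent. Rectangles are treated by reflection.

**(F3)** If $f,g$ are densities of equal mass and $f\ge c>0$, their quadratic Wasserstein distance is at most $2c^{-1/2}\|f-g\|_{-1}$ [Pey18, AST19].

Let $h=\log N$, let $\kappa_x$ be the probability density proportional to $(1-d(x,\cdot)/h)_+$, and put $f^h=\int\kappa_x\,df(x)$. By (F1) and the Poincaré inequality,
$$\|\kappa_x\|_{-1}\lesssim1,\qquad \|f-f^h\|_{-1}\le Ch\|f\|_2 .\tag{2.1}$$

A configuration $X$ is *even* if $c\le X^h\le C$, for suitable fixed constants. A *sample* is a family of $N$ independent points, and its density is the sum of their densities. By Chernoff's bound, a sample with density in $[\frac12,2]$ is even w.o.p.

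For two configurations of the same size define
$$\mathcal W(X,X')=\min_{\pi}\sum_{x\in X}\big[d(x,\pi x)^2+\mathbf 1_{x\ne\pi x}\big],$$
where $\pi$ runs over the bijections from $X$ to $X'$. The triangle inequality in $\ell^2$ gives
$$\big|\sqrt{E_P(X,Y)}-\sqrt{E_P(X',Y)}\big|\le\sqrt{k\,\mathcal W(X,X')},\tag{2.2}$$
and likewise for the blue points.

**Lemma 2.1.** *Let $X$ be even, let $X'$ be obtained by relocating at most $D$ of its points, and let $\Theta=\|(X-X')^h\|_{-1}$. Then $\mathcal W(X,X')\lesssim D+\sqrt N\,\Theta+\Theta^2$.*

*Proof.* By (F3) there is a coupling of $X^h$ and $X'^h$ with quadratic cost $O(\Theta^2)$. Define probabilities on $X$ by $p_z(x)=\kappa_x(z)/X^h(z)$, and $p'_z$ on $X'$ in the same way. For each coupled pair $(z,z')$, couple $p_z$ and $p'_{z'}$ maximally. This produces a transport plan from $X$ to $X'$.

The two chosen points are at distance at most $d(z,z')+2h$. They differ with probability at most
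$$\|p_z-p_{z'}\|_{TV}+\|p_{z'}-p'_{z'}\|_{TV}\le \frac{C\,d(z,z')}h+\frac{C}{X'^h(z')}\sum_{x\in X\triangle X'}\kappa_x(z').$$
Integrating, the plan has cost $O(\Theta^2+h\sqrt N\Theta+h^2D)$ for the weight $d^2+\mathbf 1_{\neq}$. By Birkhoff's theorem some bijection does at least as well. ■

**Lemma 2.2.** *Let $(x_i,x_i')$ be independent pairs forming samples $X,X'$ with densities $\rho,\rho'\in[\frac12,2]$. Suppose that $\delta\le1$ and*
$$\sum_i\mathbb P(x_i\ne x_i')\lesssim\delta N,\qquad\|\rho-\rho'\|_{-1}^2\lesssim\delta N.$$
*Then $\mathbb E\,\mathcal W(X,X')\lesssim\sqrt\delta\,N$.*

*Proof.* The first hypothesis gives $\|\rho-\rho'\|_2^2\lesssim\delta N$. By independence and (2.1),
$$\mathbb E\,\Theta^2\le\|(\rho-\rho')^h\|_{-1}^2+\sum_i\mathbb E\|\kappa_{x_i}-\kappa_{x_i'}\|_{-1}^2\lesssim\delta N.$$
Now apply Lemma 2.1. ■

Consider a $k$-regular bipartite multigraph on $(X,Y)$. Its *flaws* are its cycles if $P=\mathcal H$, and its double edges if $P=\mathcal M_2$. For $P=\mathcal M_1$ there are none. The next lemma is a local form of Karp's patching [Kar79].

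**Lemma 2.3.** *If $X$ is even and such a multigraph has cost $w$ and at most $J$ flaws, then $\sqrt{E_P(X,Y)}\le\sqrt w+\tilde O(\sqrt J)$.*

*Proof.* Call two red points close if their distance is at most $3h$. The graph of close pairs is connected and has degrees $O(h^2)$. If a close pair lies on two different cycles, exchanging one edge end between the two points merges the cycles.

We can choose at most $J$ close pairs, forming a forest on the set of cycles, whose exchanges produce an element of $P$. Perform them in $O(h^2)$ rounds of disjoint pairs. At most $2J$ edge ends move, each by $O(h^3)$. ■

For samples with densities $\rho\in[\frac12,2]$ satisfying $\|\rho-1\|_{-1}^2\lesssim N$, we obtain
$$E_P(X,Y)\lesssim N\quad\text{w.o.p.}\tag{2.3}$$
Indeed, $\|(X-Y)^h\|_{-1}\lesssim\sqrt N$ w.o.p., by (2.1) and the bounded differences inequality. Lemma 2.1 then bounds the optimal assignment, and Lemma 2.3 applies to $k$ copies of it.

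Everything in this section also holds in a flat square of side $\ell\in[N^{1/4},L]$, with the area $\ell^2$ in place of $N$.

## 3 Separation of scales

### 3.1 The stratified sample

Put $\lambda=N^{1/2000}$. Fix $r$ and $\ell$ such that $r^2$ and $\ell/r$ are integers and, up to factors of at most $4$,
$$r\approx N^{1/10},\qquad \ell\approx L/\lambda^2.\tag{3.1}$$

Take a fixed triangulation of $\Omega$ in which each triangle lies in a chart where $\mu$ is Lebesgue measure. Cut the triangles by a grid of side $L/\lambda$. On each piece, a linear change of coordinates with determinant one makes the metric $\varrho^{-1}$ times the Euclidean one, up to a factor $1+O(1/\lambda)$.

In these coordinates lay down nested grids of sides $r$ and $\ell$. The complete squares of side $r$ are the *cells*, and those of side $\ell$ are the *patches*. We regard the uncovered set as one further cell $Q_0$. We add one ordinary cell to it, discarding the patch of that cell if necessary. Then $\mu(Q_0)$ is an integer between $r^2$ and $CN^{0.61}$, and the patches cover all but $O(N/\lambda)$ of the mass.

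The *stratified sample* has $\mu(Q)$ independent points in every cell $Q$, with law $\mu(\cdot\,|Q)$. Denote these $N$ laws by $u_i$. Let $X^0,Y^0$ be independent stratified samples and set $e_0=\mathbb E E_P(X^0,Y^0)$. We claim that
$$\mathbb E\,|E_P(X^0,Y^0)-e_0|\lesssim Nr^{-1/4}.\tag{3.2}$$

By Lemma 2.2, (2.2) and (2.3), resampling all the points of $Q_0$ changes the cost by $\tilde O(N^{1-0.39/4})$ on average. Now condition on those points. Resampling any other point raises the cost by at most $C\sum(r\,d(x,y)+r^2)$, where the sum is over its optimal edges. The Efron–Stein inequality therefore bounds the mean conditional variance by $\tilde O(r^4N)$. This proves (3.2).

### 3.2 Removing the density fluctuations

Let $a,b$ be vector fields tangent to the boundary, of size $\lesssim1$ and with Lipschitz constants $\lesssim1/r$. Let $S,S'$ be their time-one flows and put $v=a-b$. For all $x,y$,
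$$d(Sx,S'y)^2=d(x,y)^2-2v(x)\cdot(y-x)+|v(x)|^2+\tilde O(1/r)\,\big(1+d(x,y)^2\big).\tag{3.3}$$
For $d\le\sqrt L$ this follows from $d=|x-y|(1+O(d/L))$ and $Sx=x+a(x)+\tilde O(1/r)$. For $d>\sqrt L$, the left side and the explicit terms on the right are both $d^2+\tilde O(d)$, which suffices.

The Jacobian of $S$ is $1+\tilde O(1/r)$, and a point can change cell only if it is within $\tilde O(1)$ of a cell boundary. Hence
$$\sum_i\|S_\#u_i-u_i\|_{TV}\lesssim N/r.\tag{3.4}$$

Call a sample with laws $p_i$ and density $\rho$ *admissible* if
$$\sum_i\|p_i-u_i\|_{TV}\lesssim N/r,\qquad\|\rho-1\|_\infty\lesssim1/r,\qquad\|\nabla\phi_\rho\|_\infty\lesssim1,$$
where $\phi_\rho$ is the mean-zero solution of $\Delta\phi_\rho=(\rho-1)^h$. By (2.1), the bound (2.3) applies to admissible samples.

**Proposition 3.1.** *If $X,Y$ are independent admissible samples with densities $\rho,\sigma$, then*
$$\mathbb E\,\big|E_P(X,Y)-e_0-k\|\rho-\sigma\|_{-1}^2\big|\lesssim Nr^{-1/4}.$$

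*Proof.* By (F2) we may take $a=\nabla\phi_\rho$ and $b=\nabla\phi_\sigma$ above. Let $\rho_t$ be the image of $\rho$ under the flow of $a$ at time $t$. Then $|\rho_t-1|\lesssim1/r$, and the continuity equation gives
$$\rho_1-1=(\rho-1)-(\rho-1)^h-\operatorname{div}\Big(a\int_0^1(\rho_t-1)\,dt\Big).$$
Thus $\|\rho_1-1\|_{-1}\lesssim\sqrt N/r$.

Couple each $Sx_i$ maximally with a point of law $u_i$, and do the same independently for $S'Y$. By (3.4), Lemma 2.2 applies with $\delta=1/r$. Together with (2.2), (2.3) and (3.2), it gives
$$\mathbb E\,|E_P(SX,S'Y)-e_0|\lesssim Nr^{-1/4}.\tag{3.5}$$

Put $\phi=\phi_\rho-\phi_\sigma$, so that $v=\nabla\phi$. In (3.3) we may replace $v(x)\cdot(y-x)$ by $\phi(y)-\phi(x)$. Every vertex has degree $k$, so the sum of these terms is the same for all feasible solutions. Therefore
$$E_P(SX,S'Y)=E_P(X,Y)+2k\langle X-Y,\phi\rangle+k\langle X,|\nabla\phi|^2\rangle+\tilde O(N/r).\tag{3.6}$$

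By (2.1), the two brackets have means $-\|\rho-\sigma\|_{-1}^2$ and $\|\rho-\sigma\|_{-1}^2$, up to $\tilde O(N/r)$. The second has variance $\lesssim N$. For the first, note that $|\phi|\lesssim L$ and that $\phi$ oscillates by $\tilde O(r)$ on an ordinary cell. Its variance is therefore
$$\lesssim Nr^2+L^2\big(N/r+\mu(Q_0)\big)\lesssim N^2/r.$$
Combining (3.5) and (3.6) proves the proposition. ■

### 3.3 Absence of a macroscopic flux

Let $H$ be the optimal solution for $(X^0,Y^0)$. If $H$ carried a net flux, shifting the red points along it would lower the cost. Proposition 3.1 excludes this.

**Lemma 3.2.** *Let $v$ be a deterministic vector field supported in the interior, with $|v|\le1$ and Lipschitz constant at most $1/L$. Then*
$$\mathbb E\,\Big|\sum_{(x,y)\in H}v(x)\cdot(y-x)\Big|\lesssim Nr^{-1/8}\lesssim N\lambda^{-25}.$$

*Proof.* Call the sum $\Phi$, and let $S$ be the time-one flow of $\tau v$, with $|\tau|\le1$. The sample $SX^0$ has density $1+O(1/L)$. It is admissible by (3.4) and the gradient bound in (F1). Using $H$ as a competitor in (3.3) gives
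$$2\tau\Phi\le E_P(X^0,Y^0)-E_P(SX^0,Y^0)+kN\tau^2+\tilde O(N/r).$$
By Proposition 3.1 and (3.2), the positive part of the difference of the two costs has mean $\lesssim Nr^{-1/4}$. Take $\tau=\pm r^{-1/8}$. ■

## 4 Reduction to a flat square

Consider a Euclidean square of side $\ell$ divided into cells of side $r$, each containing $r^2$ independent uniform points of each color. Write its average optimal cost as $k\ell^2s_P(r,\ell)$. The number $s_P(r,\ell)$ does not depend on $\Omega$, $\varrho$ or $N$, and it is $\lesssim1$ by (2.3).

**Proposition 4.1.** *We have $e_0=kN\,s_P(r,\ell)+\tilde O(N\lambda^{-1/4})$.*

*Proof.* For a patch $B$, let $X_B,Y_B$ be the stratified points in it, and let $E_B$ be their optimal cost in the flat coordinates. Let $\varrho_B$ be a value of $\varrho$ on $B$. Since $\sum_B\ell^2/\varrho_B=N+O(N/\lambda)$, it suffices to compare $e_0$ with $\sum_B\varrho_B^{-1}\mathbb E E_B$.

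**Upper bound.** Outside the patches, move each blue point onto the red point with the same index. By Lemma 2.2 with $\delta=1/\lambda$, this changes the average cost by $\tilde O(N\lambda^{-1/4})$. Join each coincident pair by $k$ edges of length zero, and use the flat optimal solution in each patch. The resulting multigraph has $O(N/\lambda)$ flaws, and Lemma 2.3 gives the bound.

**Lower bound: cutting the solution.** Put $\omega=\ell/\lambda$ and $\omega'=\ell/\lambda^2$. For each patch choose a smooth function $\chi$ with values in $[0,1]$. It vanishes outside $B$ and within distance $\omega$ of $\partial B$, and equals $1$ at the points of $B$ farther than $2\omega$ from $\partial B$. Its first two derivatives are $O(\omega^{-1})$ and $O(\omega^{-2})$.

Call an edge *short* if its length is at most $c\,\omega$. The constant is chosen so that a short edge meeting the support of $\chi$ has both ends in $B$. By (2.3), $H$ has $\lesssim\lambda^6$ long edges.

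Keep each short edge $(x,y)$ of $H$ independently with probability $\chi(x)$. This leaves multisets $\alpha_B^+$ and $\alpha_B^-$ of free red and blue edge ends in $B$. They have the same size $D_B$, and $\sum_B\mathbb ED_B\lesssim N/\lambda$. Let
$$\Theta_B=\|(\alpha_B^+-\alpha_B^-)^h\|_{-1},$$
where the smoothing and the norm are those of the flat square. We shall prove that
$$\sum_B\mathbb E\,\Theta_B^2\lesssim N/\lambda.\tag{4.1}$$

Given the points, the mean of $\alpha_B^+-\alpha_B^-$ is
$$k(1-\chi)(X_B-Y_B)+\sum_{\rm long}\big(\chi(x)\delta_x-\chi(y)\delta_y\big)+\beta_B,
\qquad\beta_B=\sum_{\rm short}\big(\chi(x)-\chi(y)\big)\delta_y .$$
The fluctuation around this mean is a centered sum of independent terms attached to the boundary layer of $B$. The same is true of $(1-\chi)(X_B-Y_B)$ under the law of the points. By (2.1), both contribute $\tilde O(N/\lambda)$ to (4.1). The long edges contribute $\tilde O(\lambda^{12})$.

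It remains to treat $\beta_B$. Since $Y_B$ is even, Cauchy–Schwarz and (2.3) give, w.o.p.,
$$\sum_B\|\beta_B^h\|_2^2\lesssim N/\omega^2.\tag{4.2}$$
Expand $\beta_B^h$ in the Neumann modes $g_\xi(z)=\cos(\xi_1z_1)\cos(\xi_2z_2)$ of the square. By (4.2), the modes with $|\xi|>1/\omega'$ contribute $\tilde O(N/\lambda^2)$.

The other nonconstant modes contribute at most $\Lambda^2$, where
$$\Lambda=\sum_B\ \sum_{0<|\xi|\le1/\omega'}|\langle\beta_B^h,g_\xi\rangle|.$$
This sum has $O(\lambda^8)$ terms. For each of them a Taylor expansion gives
$$\langle\beta_B^h,g_\xi\rangle=-\sum_{(x,y)\in H}g_\xi(x)\nabla\chi(x)\cdot(y-x)+\tilde O\big(N/(\omega\omega')\big),$$
where $\nabla\chi$ is the Riemannian gradient. Lemma 3.2 applies to a constant multiple of $(\omega\omega'/L)\,g_\xi\nabla\chi$. Hence
$$\mathbb E\Lambda\lesssim\lambda^8\,\frac{L}{\omega\omega'}\,N\lambda^{-25}\lesssim L\lambda^{-10}.$$
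By (4.2), the contribution of these modes is also $\lesssim\ell^2N/\omega^2=(L\lambda)^2$. It is thus $\lesssim\Lambda L\lambda$, which has mean $\lesssim N\lambda^{-9}$. This proves (4.1).

**Lower bound: repairing each patch.** Attach to each free blue end an edge of length zero, leading to a fictitious red end. The red ends of the kept and new edges form the configuration $kX_B-\alpha_B^++\alpha_B^-$. Move them onto $kX_B$ by a bijection that is optimal for $\mathcal W$, and call its cost $\mathcal W_B$. By Lemma 2.1 and (4.1),
$$\sum_B\mathbb E\,\mathcal W_B\lesssim\sum_B\mathbb E\big(D_B+\ell\,\Theta_B+\Theta_B^2\big)\lesssim N\lambda^{-1/2}.$$

We obtain a $k$-regular multigraph on $(X_B,Y_B)$. All but $D_B+\mathcal W_B$ of its edges are unchanged edges of $H$, so it has at most $D_B+\mathcal W_B+1$ flaws. If $w_B$ is the flat cost of the kept edges, Lemma 2.3 gives
$$\sqrt{E_B}\le\sqrt{w_B}+\tilde O\big(\sqrt{D_B+\mathcal W_B+1}\big).$$
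Finally, $\sum_B\varrho_B^{-1}w_B\le(1+O(1/\lambda))E_P(X^0,Y^0)$. Squaring, summing and using Cauchy–Schwarz completes the proof. ■

## 5 Evaluation of the cost

We now prove Theorem 1.1. Condition the original points on their numbers in the cells. They then form independent samples whose densities $\rho,\sigma$ are constant on cells.

These samples are admissible w.o.p. The first two conditions follow from Chernoff's bound, after relabeling the points. For the third, before conditioning, $\nabla\phi_\rho(z)$ is a sum of $N$ independent, centered, bounded vectors. By (F1) and Jensen's inequality, their variances add up to at most
$$C\int(h+d(z,\cdot))^{-2}d\mu\lesssim1.$$
Bernstein's inequality on a net, together with (F2), gives $\|\nabla\phi_\rho\|_\infty\lesssim1$.

Propositions 3.1 and 4.1 now yield
$$\mathbb E\,\big|E_P/k-Ns_P(r,\ell)-\|\rho-\sigma\|_{-1}^2\big|\lesssim N\lambda^{-1/4}.\tag{5.1}$$

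Let $\hat G$ be the average of $G$ over products of cells, so that
$$\|\rho-\sigma\|_{-1}^2=\sum_{a,b}q_aq_b\,\hat G(z_a,z_b).$$

**Off-diagonal terms.** The kernel $\hat G-G$ has mean zero in each variable. By (F1) it is $O(r/d)$, unless $d\le Cr$ or one of the points lies in $Q_0$. All its moments are bounded, so its mean square is $\lesssim N^{-0.39}$. Terms belonging to different pairs of points are orthogonal. The off-diagonal sum is therefore $NU_N$, with an error $\tilde O(N^{0.81})$ in $L^2$.

**Diagonal terms.** These are $2N$ independent terms of size $\lesssim1$. Suppose that $x\notin Q_0$ is at distance at least $L/\lambda$ from the boundary. Its cell is nearly a square of side $r/\sqrt{\varrho(x)}$, and (F1) gives
$$\hat G(x,x)=\frac1{\varrho(x)}\Big[\frac1{4\pi}\log\frac{N\varrho(x)}{r^2}+c_\square\Big]+m(x)+\tilde O(1/\lambda).$$
Here $c_\square$ is the mean of $-\frac1{2\pi}\log|z-z'|$ for two uniform points of the unit square. The excluded points have probability $O(1/\lambda)$, and $m$ grows at most logarithmically at the boundary. Hence the diagonal sum equals
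$$N\Big[\frac1{2\pi}\log\frac N{r^2}+2c_\square+2\mathcal R\Big]$$
with an error $\tilde O(N/\lambda)$ in $L^1$.

Dividing (5.1) by $N$ returns us to unit area. We obtain the estimate of Theorem 1.1 with $c=10^{-4}$ and with $\gamma_P$ replaced by
$$\gamma_P(r,\ell)=s_P(r,\ell)-\frac1\pi\log r+2c_\square .$$

Choose $r_N\sim N^{1/10}$ and $\ell_N\sim L/\lambda^2$ independently of $\Omega$ and $\varrho$. For large $N$ and $N\le N'\le2N$, both $(r_N,\ell_N)$ and $(r_{N'},\ell_{N'})$ satisfy (3.1) at size $N'$. Applying the estimate at size $N'$ with both choices, on any one surface, gives
$$|\gamma_P(r_N,\ell_N)-\gamma_P(r_{N'},\ell_{N'})|\le CN^{-c}.$$
Summing over dyadic scales, $\gamma_P(r_N,\ell_N)$ converges at rate $N^{-c}$. Its limit $\gamma_P$ depends only on $P$, and Theorem 1.1 follows. ■

## 6 Comparison with the assignment problem

We now prove Theorem 1.2. Since the constants are universal, we may work in the square $[0,L]^2$ with uniform density. We treat two cases together.

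- **Case 1.** The *relaxed problem* allows all 2-regular bipartite multigraphs, and has value $2E_{\mathcal M_1}$. The *constrained problem* is $\mathcal M_2$.
- **Case 2.** The relaxed problem is $\mathcal M_2$, and the constrained problem is $\mathcal H$.

In each case we must show that the average costs differ by at least a positive multiple of $N$. We do so by finding a positive density of local patterns, each of which forces a loss.

Let $H$ be the relaxed optimum, which is almost surely unique. Both relaxed problems are integral linear programs. There are therefore reduced weights $\hat w(x,y)=|x-y|^2-\alpha_x-\beta_y$ with $\hat w\ge0$ off $H$ and $\hat w\le0$ on $H$, with equality on $H$ in Case 1. For every feasible $H'$,
$$\operatorname{cost}(H')-\operatorname{cost}(H)=\sum_e\hat w_e\,(H'_e-H_e),\tag{6.1}$$
where $H_e$ denotes multiplicity. Every term of this sum is nonnegative.

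### 6.1 Anchored edges

Let $b\ge1$. We say that the red points are *$(b,K)$-anchored at $(x,y)$* if:

- each of the four discs of radius $b$ centered at $x\pm10b\,e_1$ and $x\pm10b\,e_2$ contains at least seven red points;
- all $H$-neighbors of the red points in these discs lie within distance $K$ of $y$.

The definition for blue points is symmetric.

**Lemma 6.1.** *In this situation, every red $x'$ with $|x'-x|\le b$ and every blue $y'$ satisfy*
$$\hat w(x',y')\ge b\,(10|y'-y|-24K).$$

*Proof.* Choose the disc whose direction $e$ has $e\cdot(y'-y)\ge|y'-y|/\sqrt2$. It contains the red end of an edge $(x'',y'')$ of $H$ such that neither $(x'',y')$ nor $(x',y'')$ is in $H$. We have
$$\hat w(x',y')=\hat w(x',y'')+\hat w(x'',y')-\hat w(x'',y'')+2(x''-x')\cdot(y'-y'').$$
The first three terms are nonnegative. The last is at least $2b(5|y'-y|-12K)$. ■

Call an edge $(x,y)$ of $H$ *good* if:

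- both colors are $(b,K)$-anchored and $(11b,K)$-anchored at it;
- for every $t\ge1$, at most $Kt^2$ red points lie within distance $t$ of $x$, and at most $Kt^2$ blue points lie within distance $t$ of $y$.

**Lemma 6.2.** *For suitable constants $b,K$ and large $N$, the expected number of good edges is at least $N/2$.*

*Proof.* For large $b$ and $K$, the conditions on numbers of points fail at an arbitrarily small expected fraction of the points. It remains to control the neighbors.

Assignment duality provides a convex function $u(z)=\max_y(z\cdot y-v_y)$ such that the slack $s(x,y)=u(x)+v_y-x\cdot y\ge0$ vanishes on the optimal assignment. Then
$$2\sum_Hs=\operatorname{cost}(H)-2E_{\mathcal M_1},$$
which has mean $O(N)$ by Theorem 1.1. Also $|\nabla u|\le\sqrt2L$, so the positive measure $\Delta u$ has mass $O(N)$ on $[-L,2L]^2$.

Let $D$ be a disc of radius $121b$, and let $D'$ be the concentric disc of three times that radius. By convexity, the subgradients of $u$ within distance $1$ of $D$ form a set of diameter at most $C\Delta u(D')$. For every edge and every $z$,
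$$u(z)\ge u(x)+y\cdot(z-x)-s(x,y).$$
Taking $|z-x|=1$ shows that two edges with red ends in $D$ and slacks $s,s'$ have blue ends within distance $C(s+s'+\Delta u(D'))$.

It follows that the condition on neighbors can fail only for red ends in a set of unit squares whose expected number is $O(N/K)$, for fixed $b$. By Cauchy–Schwarz these squares contain $O(N/\sqrt K)$ red points on average. The blue points are treated in the same way. ■

### 6.2 A pattern with a forced loss

Let $j$ be a large integer and put $\epsilon=j^{-3}$. Put $\nu=1$ in Case 1 and $\nu=2$ in Case 2. A *pattern at $(x,y)$* has, for each site $\zeta\in\epsilon\{1,\dots,j\}^2$, exactly $\nu$ red points within $\epsilon/j^2$ of $x+\zeta$ and $\nu$ blue points within $\epsilon/j^2$ of $y+\zeta$. Its *diagonal solution* joins the points of each site among themselves, by a double edge or a 4-cycle.

**Lemma 6.3.** *Add a pattern of new points at a good edge. Let $H^+$ and $H'$ be the relaxed and constrained optima of the enlarged instance. If $j$ is large enough in terms of $b,K$, then the edges incident to the pattern contribute at least $\epsilon^2$ to the sum (6.1) for $H'$ and $H^+$.*

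*Proof.* The constants $K_1,K_2,\dots$ below do not depend on $j$. Translating all the points of one color changes the weights only by vertex terms. We may therefore assume that $x=y=0$.

*The anchoring survives the insertion.* Use the equivalent weights $-2x'\cdot y'$, and normalize the old potentials by $\alpha_x=0$. Then $\beta_y=-\hat w(x,y)\ge0$. Lemma 6.1 gives, for all old points,
$$-\beta_{y'}=\hat w(x,y')\ge|y'|-K_1,\qquad-\alpha_{x'}=\hat w(x',y)+\beta_y\ge|x'|-K_1 .$$

Give the new points potential zero. An edge from a new point to an old point $z$ then has $\hat w\ge|z|/2-K_1$. The edges between new points have total absolute reduced weight at most $1$ in any solution.

Compare $H^+$ with the union of $H$ and the diagonal solution. Only boundedly many old points lie within distance $2K_1$ of the origin, so
$$\sum_{e\text{ between old points}}\hat w_e\,(H_e^+-H_e)\le K_2 .$$
Every edge of $H^+$ between old points therefore has $\hat w\le K_2$. By Lemma 6.1 at radius $11b$, both colors are $(b,K_3)$-anchored at $(x,y)$ with respect to $H^+$.

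*Few edges leave the pattern.* We now use the reduced weights of the enlarged instance. Suppose that the contribution in the statement is less than $\epsilon^2$. Then every edge of $H'$ incident to the pattern has $\hat w\le1$. By Lemma 6.1, its other end is at a bounded distance from the origin. Hence at most $K_4$ edges of $H'$ leave the pattern. Call their sites *touched*.

*The internal edges can be improved.* Return to the weights $|x'-y'|^2$. No site is a component of $H'$, because $H'$ has no double edge in Case 1 and no 4-cycle in Case 2. So at least $(j^2-K_4)/2$ internal edges join different sites, and the internal cost is at least $\epsilon^2(j^2-K_4)/4$.

We replace the internal edges as follows. Put the diagonal solution on the untouched sites. The touched sites have at most $4K_4$ free red ends and equally many free blue ends, which we pair arbitrarily. For each pair choose a nonempty chain of at most $2j$ untouched sites leading from one end to the other, with steps of length at most $K_5\epsilon$. The chains can be made disjoint by using different cosets of a sublattice, none of which contains a touched site. Delete one diagonal edge at each site of a chain, and reconnect the free ends along the chain.

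The result is feasible for the relaxed problem, and its internal cost is at most $K_6\,j\epsilon^2$. For large $j$ the saving exceeds $\epsilon^2$. But the terms of (6.1) remain nonnegative after the replacement, so the saving is at most the original contribution of the internal edges. This is a contradiction. ■

*Proof of Theorem 1.2.* Fix $j$ as in Lemma 6.3, put $J=\nu j^2$, and draw $N+J$ points of each color in $[0,L]^2$. Consider tuples consisting of a pair $(x,y)$ and an ordered list of $J$ further points of each color. Call a tuple good if its list is a pattern at $(x,y)$, and $(x,y)$ is a good edge once the list is deleted.

There are at least $N^{2J}$ lists of labels. Given the remaining points and one of their good edges, a list forms a pattern there with probability $(c_j/N)^{2J}$, for a constant $c_j>0$. The pattern fits inside the square because the edge is anchored. By Lemma 6.2, the expected number of good tuples is at least a positive multiple of $N$.

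Each point belongs to the patterns of boundedly many good tuples. To see this, let two such patterns share a red point. Their red parts lie within distance $1$ of each other, which leaves boundedly many choices. Once the red part is fixed, the anchoring for $H^+$ confines the blue part to a bounded region containing boundedly many points. The same holds with the colors exchanged.

Summing Lemma 6.3 over the good tuples shows that the average costs of the two problems differ by at least a positive multiple of $N$. By Theorem 1.1, Case 1 gives $\gamma_{\mathcal M_1}<\gamma_{\mathcal M_2}$ and Case 2 gives $\gamma_{\mathcal M_2}<\gamma_{\mathcal H}$. ■

## 7 Conclusions

For quadratic weights, the optimal cost divided by the degree is the same Coulomb energy in all three problems, up to an additive constant and a polynomially small error. The combinatorial constraints enter only through $\gamma_P$.

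Differences between domains are therefore explicit. For the uniform density, the method of images gives $\mathcal R_{\rm square}-\mathcal R_{\rm torus}=\frac16+\frac{\log2}{2\pi}$. The average optimal tour in the unit square thus exceeds the one with periodic boundary conditions by
$$\frac23+\frac{2\log2}{\pi}+O(N^{-c}).$$

Our exponent $c$ is surely not optimal, and we have no closed form for $\gamma_P$. The argument uses the quadratic weight in (3.3), so it does not cover the linear weight also studied numerically in [Mal19].
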